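\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hgt}{ht}

\title{Constant-Gap Capacity of the Gaussian Wiretap Channel with
Separated Helpers, at Most Two of Them Strong}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signal-scale alignment has been proposed as a route to secrecy results
without an exceptional set of channel gains. We follow this route for the
real Gaussian wiretap channel with any number of helpers of unequal
strengths. We assume that at most two helpers are stronger than the
transmitter at the eavesdropper, and that the link strengths satisfy a
separation condition, which holds for almost all link exponents. One
max--min formula then gives the exact secrecy capacity of the linear
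deterministic model. It also gives the Gaussian secrecy capacity, within a
gap that depends only on the number of helpers and the relative separation.
No outage set is needed. Already for two helpers, the secure generalized
degrees of freedom oscillate and have infinitely many linear pieces. For
three strong helpers the formula can fail. A second converse determines the
capacity of an explicit family of three-helper channels, within a constant,
in terms of a continued fraction of the link exponents.
\end{abstract}

\section{Introduction}

In Wyner's wiretap channel \cite{Wyner}, a transmitter (Alice) sends a
message to a receiver (Bob) and hides it from an eavesdropper (Eve). Its
capacity is known for discrete memoryless \cite{CK} and Gaussian \cite{LH}
channels. Much less is known once independent helpers jam the eavesdropper
\cite{TY}. Structured jamming gives unbounded gains \cite{HY}, and $M$
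helpers provide $M/(M+1)$ secure degrees of freedom for almost all channel
gains \cite{XU}. Such a result ignores differences in link strength. It also
has an unbounded error term and excludes a dense set of gains.

Fritschek and Wunder \cite{FW16} proposed to remove these limitations by
signal-scale alignment, guided by the linear deterministic model (LDM)
\cite{ADT}. They treated one helper that reaches Eve with the same strength
as Alice. Their rate meets their upper bound at some link strengths and
fluctuates below it in between. They attributed the fluctuation to the LDM
and to bit-level techniques. This leaves two questions. How far can
signal-scale alignment deliver constant-gap results for every gain? And can
such fluctuations belong to the capacity itself?

{\bf Previous work and Contributions:}
The gap between the bounds remains in the extended paper \cite{FW17}. Chen
and Geng \cite{CG} found the secure generalized degrees of freedom (GDoF) of
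a symmetric channel with one helper. In part of the range their result holds
for almost all gains. Constant gaps outside an outage set were obtained for
the X-channel in \cite{NM}.

We call a helper \emph{strong} if it reaches Eve with more power than Alice
does. Section~\ref{sec:model} defines a rate $R^\star$ and a separation
$\gamma$ from the link strengths alone. We prove the following.
\begin{itemize}
\item For all gains of magnitude at least one, the secrecy capacity is at
most $R^\star+(M+3)/2$ (Theorem~\ref{th:gconv}).
\item If at most two helpers are strong and $\gamma>0$, then $R^\star$ is
the capacity of the LDM. It is also the Gaussian capacity, within a constant
that depends only on $M$ and the relative size of $\gamma$
(Theorems~\ref{th:dach}--\ref{th:gconv}). This covers every separated
two-helper channel, and any number of separated helpers under the power rule
of \cite{FW16}.
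\item With one helper, the fluctuation in \cite{FW16} can be removed inside
the LDM. With two helpers the capacity does fluctuate, and the secure GDoF
has infinitely many linear pieces (Theorem~\ref{th:two}).
\item With three strong helpers, $R^\star$ need not be achievable. On an
explicit three-helper family, the capacity is governed by a continued
fraction (Theorem~\ref{th:three}).
\end{itemize}

As in blind cooperative jamming \cite{XUblind}, Alice also jams, and all
jamming aligns at Bob. The new ingredient is a \emph{link}: two helpers
align almost exactly at Eve, above Alice's signal, and their small mismatch
masks the message. Links form chains. These resemble the alignment chains of
\cite{WGJ}, which give infinitely many pieces as a function of antenna
numbers. Our random generators are analysed by the energy method of
projection theory \cite{Kaufman}. Comparing entropies level by level is
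familiar from \cite{BPT}. Converses that replicate a network appear in
\cite{YSJ}, and sumset converses in \cite{EO}.

{\bf Notation:} Logarithms are to base two, $x^+=\max\{x,0\}$, and $|U|$ is
the length of a set $U\subset\mathbb R$. Block-length superscripts are
omitted.

\section{System Model}\label{sec:model}

Alice has index $0$ and the helpers have indices $1,\dots,M$. Bob and Eve
receive
\[
Y_1=\sum_{j=0}^M h_jX_j+Z_1,\qquad Y_2=\sum_{j=0}^M g_jX_j+Z_2 .
\]
The noises are $\mathcal N(0,1)$ and each input has average power at most
one. The gains are real, fixed and known to all, with $|h_j|,|g_j|\ge1$.
Alice encodes a uniform message $W$ stochastically. The helpers' sequences
are independent of each other and of $(W,X_0)$. The secrecy capacity $C_s$
is the supremum of the rates at which Bob's error probability and
$I(W;Y_2)/n$ both vanish as the block length $n$ grows. We use the standard
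fact that $I(V;Y_1)-I(V;Y_2)$ is achievable over a memoryless wiretap
channel with input $V$ \cite{CK}.

Put $a_j=\log|h_j|$, $b_j=\log|g_j|$, $a=a_0$ and $A=\max_j a_j$. Helper $j$
is strong if $b_j>b_0$. Set $S_j=h_jX_j$ and multiply Eve's output by
$h_0/g_0$. The channel becomes
\begin{equation}\label{eq:model}
Y_1=\sum_j S_j+Z_1,\quad Y_2=\sum_j\lambda_jS_j+2^{a-b_0}Z_2,
\end{equation}
where $\lambda_j=g_jh_0/(g_0h_j)$. The \emph{shift} of transmitter $j$ is
\[
s_j=\log|\lambda_j|=(b_j-a_j)-(b_0-a_0).
\]
A component of $S_j$ of size $2^t$, with $t\le a_j$, lies at level $t$ for
Bob and at level $t+s_j$ for Eve. Only strong helpers reach Eve above level
$a$. Jamming below Bob's noise is almost free, so the levels that need
protection are $(e,a]$, where
\[
e=\min\{a,\max\{a-b_0,s_0,\dots,s_M\}\},\qquad \delta=a-e .
\]

A \emph{profile} is a measurable function $u:\mathbb R\to[0,1]$ that
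vanishes outside $(0,A]$. It describes the share of each of Bob's levels
that is given up to jamming. Let $u_j(y)=u(y-s_j)$ if $y-s_j\le a_j$, and
$u_j(y)=0$ otherwise. For $\tau\in[e,a]$ define
\begin{align}
J_u(\tau)&=\sum_{j=0}^M\int_\tau^a u_j
+\int_a^\infty\Big(\sum_{j\ge1}u_j-\max_{j\ge1}u_j\Big),\label{eq:J}\\
\rho(u)&=\min\Big\{a,\min_{e\le\tau\le a}\big(\tau+J_u(\tau)\big)\Big\}
-\int_0^a u,\label{eq:rho}\\
R^\star&=\sup_u\rho(u).\nonumber
\end{align}
Here $J_u(\tau)$ is the jamming available for Eve's levels $(\tau,a]$. Its
last term is the jamming that Eve cannot resolve above Alice's signal. If
$e=a$, then $R^\star=a$.

We next define the \emph{separation} $\gamma$. If at most one helper is
strong, put $\gamma=\min_{0\le i<j\le M}|s_i-s_j|$ and $T=\emptyset$. If
exactly two are strong, number them $1$ and $2$ with $\sigma=s_2-s_1\ge0$,
and put
\begin{align*}
\gamma&=\min\Big\{\sigma,
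\min_{\substack{0\le i<j\le M\\ (i,j)\ne(1,2)}}
\dist(s_i-s_j,\sigma\mathbb Z)\Big\},\\
T&=\big(a-s_1,\ \min\{a_1,a_2+\sigma\}\big].
\end{align*}
In both cases the last term of \eqref{eq:J} equals
\begin{equation}\label{eq:link}
\int_T\min\{u(t),u(t-\sigma)\}\,dt .
\end{equation}

A \emph{chain} is a sequence $t,t-\sigma,\dots,t-m\sigma$ whose points,
except possibly the last, lie in $T$. If $T=\emptyset$, chains are single
points. When $\gamma>0$ we have the following property.
\begin{itemize}
\item[(S)] Consider the pairs $(t',j)$ with $t'$ in a given chain and
$t'+s_j\le a$. For distinct pairs, the numbers $t'+s_j$ differ by at least
$\gamma$.
\end{itemize}
Indeed, the definition of $\gamma$ allows a smaller difference only between
$(t',1)$ and $(t'-\sigma,2)$. But then $t'\in T$, so $t'+s_1>a$.

\section{The Linear Deterministic Model System}

In this section $a_j$ and $b_j$ are integers. The input $S_j$ consists of
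bits $S_j(t)$ at the integer levels $t\le a_j$. Bob observes
$\bigoplus_jS_j(t)$ for $t\ge1$. Eve observes $\bigoplus_jS_j(y-s_j)$ for
$y>a-b_0$. This is the model of \cite{ADT,FW16}, with $a_j$ bit-levels to
Bob and $b_j$ to Eve. Level $t$ is identified with the interval $(t-1,t]$.

\subsection{Achievable Scheme}

\begin{theorem}\label{th:dach}
If at most two helpers are strong and $\gamma>0$, the secrecy capacity of
the LDM is at least $R^\star$.
\end{theorem}

\begin{proof}
Fix a profile $u$ and average it over each unit interval. This does not
decrease $J_u$ at integers, and it makes $J_u$ linear between them. Hence
$\rho(u)$ does not decrease.

Group $n$ channel uses and write signals as series $\sum_t x(t)z^t$ with
$x(t)\in\mathbb F_2^n$. Let $\mathcal F_t$ be the space of series of degree
at most $t$. For $1\le t\le A$ and $1\le i\le\lfloor nu(t)\rfloor$ we choose
a generator $f_{t,i}\in\mathcal F_t$. Link $(t,i)$ to $(t-\sigma,i)$ if both
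exist and $t\in T$. The first generator of each resulting chain is uniform
in its space $\mathcal F_t$. The others are defined by
\begin{equation}\label{eq:dlink}
z^{s_2}f_{t-\sigma,i}=z^{s_1}f_{t,i}+\kappa_{t,i},
\end{equation}
with $\kappa_{t,i}$ uniform in $\mathcal F_a$. All choices are independent.
Transmitter $j$ sends a uniform element of the span of $\mathcal F_0$ and
the generators with $t\le a_j$. Alice adds $V$, which is uniform in
$\mathcal F_a$.

Let $\mathcal J_k$ be the jamming space at receiver $k$, including the
levels it does not observe. By linearity,
\[
I(V;Y_k)=\dim\mathcal F_a/(\mathcal F_a\cap\mathcal J_k).
\]
Below, $O(1)$ terms do not depend on $n$, and expectations are over the
generators.

\emph{Bob.} In \eqref{eq:dlink} we have $t+s_1>a$. So the coefficient of
$z^t$ in $f_{t,i}$ is constant along each chain. For fixed $t$, these are at
most $n$ independent uniform vectors, and their expected rank defect is at
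most one. The generators with $t>a$ are thus independent modulo
$\mathcal F_a$, up to an expected defect $O(1)$. Therefore
\[
\mathbb E\,I(V;Y_1)\ge n\Big(a-\int_0^a u\Big)-O(1).
\]

\emph{Eve.} The space $\mathcal F_a\cap\mathcal J_2$ contains
$\mathcal F_e$. It contains each $z^{s_j}f_{t,i}$ with $t\le a_j$ and
$e<t+s_j\le a$, to which we assign the level $t+s_j$. It also contains each
$\kappa_{t,i}$, to which we assign the level $a$. Let $N_y$ be the number of
these vectors with level above $y$. For integers $e\le y<a$ we have
$N_y\ge nJ_u(y)-O(1)$.

Take a nonempty sum of these vectors, with highest level $y$. If some
$\kappa_{t,i}$ is among them, then $y=a$, and the total coefficient of that
$\kappa_{t,i}$ is $1$ plus negative powers of $z$. Otherwise, choose a chain
that contributes at level $y$. By (S), the top term in the coefficient of
its first generator is not cancelled. In both cases, given all other random
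choices, the sum is uniform on a coset of $\mathcal F_y$. It lies in
$\mathcal F_e$ with probability at most $2^{-n(y-e)}$.

If there are $N$ vectors in all, the expected number of relations modulo
$\mathcal F_e$ is thus at most $\sum_{y=e}^a2^{N-N_y-n(y-e)}$. By Jensen's
inequality, the expected rank is at least
$\min_y\{n(y-e)+N_y\}-O(1)$. Combining the two receivers gives
$\mathbb E[I(V;Y_1)-I(V;Y_2)]\ge n\rho(u)-O(1)$. Fix good generators and let
$n\to\infty$.
\end{proof}

\subsection{Converse}

\begin{theorem}\label{th:dconv}
For any number of helpers and any link strengths, the secrecy capacity of
the LDM is at most $R^\star$.
\end{theorem}

\begin{proof}
The case $e=a$ is trivial, so let $e<a$. For a random signal $X$ over $n$
uses, let $X_{>t}$ be its part above level $t$. On $(t-1,t]$ set
$m_X=H(X(t)|X_{>t})/n$, and put $I_X(\tau)=\int_\tau^\infty m_X$. For
independent $X$ and $X'$,
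\begin{equation}\label{eq:prop}
0\le m_X\le m_{X+X'}\le1,\qquad I_{X+X'}\le I_X+I_{X'} .
\end{equation}
These follow by conditioning on $X'$ and by subadditivity of entropy.

Let $B=\sum_{j\ge1}S_j$ and $N=\sum_{j\ge1}z^{s_j}S_j$ be the helpers' sums
at Bob and at Eve. Fix an integer $\tau\in[e,a]$ and put $G=(S_0)_{>\tau}$.
Eve knows $G+N_{>\tau}$. Fano's inequality and secrecy give
\[
n(R-o(1))\le I(W;Y_1|G)+I(W;G|G+N_{>\tau}).
\]
The first term is at most
\[
I(S_0;Y_1|G,B_{>\tau})\le n\tau-H(B_{>0}|B_{>\tau}).
\]
The second is at most $H(N_{>\tau}|N_{>a})$, because $G$ vanishes above $a$.
Hence
\begin{equation}\label{eq:cut}
R-o(1)\le\int_0^\tau(1-m_B)+\int_\tau^a m_N .
\end{equation}
Write $x_j(y)=m_{S_j}(y-s_j)$. Applying \eqref{eq:prop} to the two terms of
$I_N(\tau)-I_N(a)$ gives
\begin{equation}\label{eq:sum}
\int_\tau^a m_N\le\sum_{j\ge1}\int_\tau^a x_j
+\int_a^\infty\Big(\sum_{j\ge1}x_j-\max_{j\ge1}x_j\Big).
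\end{equation}
Let $u$ be the restriction of $m_B$ to $(0,A]$. Since $s_j\le e$,
\eqref{eq:prop} gives $x_j\le u_j$ on $(e,\infty)$. The right side of
\eqref{eq:sum} is nondecreasing in each $x_j$. Thus
$R-o(1)\le\tau+J_u(\tau)-\int_0^a u$, first for integer $\tau$ and then by
linearity for all $\tau\in[e,a]$. Finally, \eqref{eq:cut} with $\tau=a$
gives $R-o(1)\le a-\int_0^a u$. So $R-o(1)\le\rho(u)\le R^\star$.
\end{proof}

\section{The Gaussian Wiretap Channel with Helpers}

We now return to \eqref{eq:model}. The bits that multiply the generators
become integer digits, and the conditional entropy of a level becomes a
normalized estimation error.

\subsection{Achievable Scheme}

\begin{theorem}\label{th:gach}
Suppose that at most two helpers are strong, $\gamma>0$ and
$A/\gamma\le K$. Then $C_s\ge R^\star-c(M,K)$, where $c(M,K)$ depends on
nothing else.
\end{theorem}

We first give a scheme for any number of strong helpers. A \emph{layer} is
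an interval $I=(t_I,t_I+w_I]$ contained in $(0,a]$ or in $(a,\infty)$. A
\emph{slot} is a pair $(I,j)$ with $t_I+w_I\le a_j$, and its \emph{image} is
$I+s_j$. A slot is \emph{low} if its image lies in $(e,a]$. A \emph{link}
joins two slots of different layers that have the same image, contained in
$(a,\infty)$.

A \emph{layering} is a finite set of disjoint layers with a set of links,
subject to three conditions:
\begin{itemize}
\item each slot belongs to at most one link;
\item the links form a forest on the layers;
\item the low slots of any one tree have disjoint images.
\end{itemize}
The layers and links of a tree have a common width. Let $U$ be the union of
the layers, and define
\begin{align*}
J(\tau)&=\sum_{\text{links}}w+\sum_{\text{low }(I,j)}|(I+s_j)\cap(\tau,a]|,\\
F^\star&=\min\Big\{a,\min_{e\le\tau\le a}(\tau+J(\tau))\Big\}.
\end{align*}

\begin{lemma}\label{lem:layer}
For every layering, $C_s\ge F^\star-|U\cap(0,a]|-O(1)$. The constant depends
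only on $M$ and the number of layers.
\end{lemma}

\begin{proof}
All constants in this proof depend only on these two numbers. Fix a
sufficiently large guard constant $c$. Discard the trees of width at most
$c$, at a cost $O(1)$.

\emph{1) Signals.} Give each tree a root layer $I$ and set
$f_I=2^{t_I}\theta$. Give each link $l$ of width $w$ the offset
$\kappa_l=2^{a-w}\theta_l$. The variables $\theta$ of the roots and
$\theta_l$ of the links are independent and uniform on $[1,2]$. If $l$ joins
$(I,j)$ to $(I',j')$, with $I'$ farther from the root, define $f_{I'}$ by
\begin{equation}\label{eq:glink}
\lambda_{j'}f_{I'}=\lambda_jf_I+\kappa_l .
\end{equation}
Since $t_I+s_j=t_{I'}+s_{j'}\ge a$ and $w>c$, induction gives
\begin{equation}\label{eq:gen}
2^{-t_I}f_I=\pm\theta+\sum_l\epsilon_{I,l}\theta_l,\qquad
|\epsilon_{I,l}|\le2^{-c}.
\end{equation}
In particular $\frac12\le2^{-t_I}|f_I|\le3$.

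Each low or linked slot carries an independent digit $x_{I,j}$, uniform on
$\{0,\dots,Q_I-1\}$ with $Q_I=\lfloor2^{w_I-c}\rfloor$. Other slots carry
zero. Transmitter $j$ sends
\[
S_j=\sum_If_Ix_{I,j}+\tfrac14Z'_j,\qquad Z'_j\sim\mathcal N(0,1),
\]
and Alice adds $V\sim\mathcal N(0,4^a/16)$. Digits and noises are drawn
afresh in each channel use. The power constraints hold for large $c$.

\emph{2) Bob.} He receives $V+\sum_If_I\bar x_I$ plus Gaussian noise of
variance $O(1)$, where $\bar x_I=\sum_jx_{I,j}$. Hence
\[
I(V;Y_1)\ge a-O(1)-H\big((\bar x_I)_I\,|\,Y_1\big).
\]
The sums $\bar x_I$ with $I\subset(0,a]$ have total entropy at most
$|U\cap(0,a]|+O(1)$. Distinct values of the remaining sums give received
points at distance at least $2^a/4$, because the highest differing layer
dominates. The rest of $Y_1$ has second moment $O(4^a)$. So the index of the
true point differs from that of the point nearest to $Y_1$ by an integer of
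bounded mean absolute value, which has entropy $O(1)$. For every choice of
the generators we get
\begin{equation}\label{eq:bob}
I(V;Y_1)\ge a-|U\cap(0,a]|-O(1).
\end{equation}

\emph{3) Eve.} By \eqref{eq:glink}, a link with digits $x,x'$ contributes
\[
\lambda_jf_I(x+x')+\kappa_lx' .
\]
Reveal all the sums $x+x'$ to Eve, and reduce her total Gaussian noise to
$\tilde Z\sim\mathcal N(0,4^e/16)$. She is left with $V+\Xi+\tilde Z$, where
$\Xi=\sum_i\phi_i\xi_i$ has one term for each low slot and each link. The
digits $\xi_i$ are independent and uniform on $Q_i$ values. Attach to term
$i$ an interval $E_i=(y_i,y_i+w_i]$: the image for a slot, and $(a-w,a]$ for
a link. Then $\frac12\le2^{-y_i}|\phi_i|\le3$.

Each revealed sum carries at most one bit about the $\xi_i$. Also,
$V+\Xi+\tilde Z$ has second moment $O(4^a)$. Therefore
\begin{equation}\label{eq:eve}
I(V;Y_2)\le a-h(\Xi+\tilde Z)+O(1).
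\end{equation}
Let $\zeta=\xi-\xi'$ for an independent copy $\xi'$, and put
$D=\sum_i\phi_i\zeta_i$. Let $\psi$ be the density of the difference of two
independent copies of $\tilde Z$. Differential entropy is at least R\'enyi
entropy of order two, so
\[
h(\Xi+\tilde Z)\ge-\log\mathbb E_\zeta\psi(D).
\]
By \eqref{eq:bob} and \eqref{eq:eve}, it remains to prove
\begin{equation}\label{eq:energy}
\mathbb E_\theta\mathbb E_\zeta\psi(D)=O(2^{-F^\star}).
\end{equation}

\emph{4) The collision estimate.} Put
$\hgt(\zeta)=\max_i(y_i+\log|\zeta_i|)$ and
\[
F(\tau)=\tau+\sum_i|E_i\cap(\tau,\infty)| .
\]
Then $F\ge F^\star$ on $[e,\infty)$. Indeed, $F(\tau)\ge a$ if $\tau\ge a$
or if some link has $w>a-\tau$, and otherwise $F(\tau)=\tau+J(\tau)$. Each
value of $\zeta_i$ has probability at most $1/Q_i$. At most
$3\cdot2^{(\tau-y_i)^+}$ values satisfy $|\zeta_i|\le2^{\tau-y_i}$. Hence
\begin{equation}\label{eq:count}
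\Pr[\hgt(\zeta)\le\tau]=O(2^{\tau-F(\tau)}).
\end{equation}

For fixed $\zeta\ne0$, $D$ is linear in the variables $\theta,\theta_l$. We
claim that some coefficient has magnitude at least $2^{\hgt(\zeta)-1}$.
Suppose a low slot attains the height. By \eqref{eq:gen}, the root variable
of its tree has coefficient $\sum\pm2^{y_i}\zeta_i$, summed over the low
slots of that tree. Their images are disjoint, so the largest term exceeds
each of the others by a factor $2^c$. Suppose instead that a link $l$
attains the height. Then the coefficient of $\theta_l$ is
$\pm2^{\hgt(\zeta)}$ plus terms of size at most $2^{\hgt(\zeta)-c}$, one for
each low slot. This proves the claim. It bounds the density of $D$, and so
\begin{equation}\label{eq:anti}
\mathbb E_\theta\psi(D)\le2^{1-\hgt(\zeta)} .
\end{equation}

Since $\psi=O(2^{-e})$, the vectors with $\hgt(\zeta)\le e$ contribute
$O(2^{-F^\star})$ to \eqref{eq:energy}, by \eqref{eq:count}. Split the
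others into classes $\hgt(\zeta)\in(\tau-1,\tau]$, with
$\tau=e+1,e+2,\dots$ Call $\zeta$ \emph{crowded} if two indices satisfy
$y_i+\log|\zeta_i|\ge\hgt(\zeta)-c$.

If $\zeta$ is not crowded, then $|D|\ge2^{\hgt(\zeta)-2}$. Since
$\psi(x)=O(2^e/x^2)$, these vectors contribute $O(2^{-F^\star}2^{e-\tau})$
in class $\tau$. The sum over $\tau$ is $O(2^{-F^\star})$.

By \eqref{eq:count} and \eqref{eq:anti}, the crowded vectors contribute
$O(2^{-F(\tau)})$ in class $\tau$. Only $O(1)$ values of $\tau$ lie within
$c+1$ of an endpoint of some $E_i$. For any other $\tau$, a crowded vector
can exist only if two of the $E_i$ contain $\tau$. Then $F$ has slope at
most $-1$ on its linear piece through $\tau$. So these contributions are
bounded by $O(1)$ geometric series, each with largest term
$O(2^{-F^\star})$. This proves \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gach}]
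Choose $\eta\in[\gamma/2,\gamma]$, with $\sigma/\eta$ an integer if two
helpers are strong. Cut the line into cells at the points
\[
\{0,\ a_j,\ a-s_j,\ e-s_j:\ 0\le j\le M\}+\eta\mathbb Z .
\]
Given a profile $u$, replace it on each cell by the indicator of the top
part of that cell, keeping the integral over the cell.

This leaves $\int_0^a u$ unchanged. Each $\int_\tau^a u_j$ is an integral of
$u$ over an interval whose upper end is a cut point, so it does not
decrease. The integral \eqref{eq:link} over a cell $C\subset T$ is at most
the smaller of the masses on $C$ and $C-\sigma$, and the new profile attains
this value. So $\rho(u)$ does not decrease.

Add the new interval endpoints and their translates by $\eta\mathbb Z$ to the
cut points. Now $u$ is the indicator of a union of cells, whose number is
bounded in terms of $M$ and $K$. Take these cells as layers. Link $(I,1)$ to
$(I-\sigma,2)$ whenever both $I$ and $I-\sigma$ are layers and $I\subset T$.
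The trees are paths and the widths are at most $\gamma$. By (S), this is a
layering. It has $J=J_u$, so Lemma~\ref{lem:layer} gives
$C_s\ge\rho(u)-c(M,K)$.
\end{proof}

\subsection{Converse}

\begin{theorem}\label{th:gconv}
For any number of helpers and all gains with $|h_j|,|g_j|\ge1$,
\[
C_s\le R^\star+\tfrac12(M+3).
\]
\end{theorem}

\begin{proof}
Again we may assume $e<a$. Let $X\in\mathbb R^n$ have finite power and let
$Z$ be an independent standard Gaussian vector. Redefine
\begin{align*}
I_X(t)&=\tfrac1nI(X;X+2^tZ),\\
m_X(t)&=\tfrac{4^{-t}}n\,\mathbb E\big\|X-\mathbb E[X|X+2^tZ]\big\|^2 .
\end{align*}
The I-MMSE identity \cite{GSV} states that $I_X(t)=\int_t^\infty m_X$. The
inequalities \eqref{eq:prop} hold again. The bound $m\le1$ follows by using
the observation as the estimate. Revealing $X'$ gives $m_X\le m_{X+X'}$.
Subadditivity follows from $I(X,X';Y)\le I(X;Y|X')+I(X';Y|X)$. The power
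constraints give
\begin{equation}\label{eq:tail}
I_{S_j}(a_j)\le\tfrac12 .
\end{equation}

Let $B=\sum_{j\ge1}S_j$ and $N=\sum_{j\ge1}\lambda_jS_j$. For
$\tau\in[e,a]$ put $G=S_0+2^\tau Z'$ and $G'=B+2^\tau Z''$, with fresh
standard noises. Since $\tau\ge a-b_0$, $G+N$ is a degraded version of
$Y_2$. Fano's inequality and secrecy give
\[
n(R-o(1))\le I(S_0;Y_1|G)+I(S_0;G|G+N).
\]
As $G'$ is independent of $(S_0,G)$, the first term is at most
\begin{align*}
&h(Y_1|G,G')-h(B+Z_1|G')\\
&\quad\le\tfrac n2\log(1+2\cdot4^\tau)-I(B;B+Z_1|G')\\
&\quad\le n\big(\tau+1-I_B(0)+I_B(\tau)\big).
\end{align*}
The second term equals $I(S_0;G)-I(S_0;G+N)$, which is
\[
n\int_\tau^\infty(m_{S_0}+m_N-m_{S_0+N})
\le n\Big(\int_\tau^a m_N+\tfrac12\Big)
\]
by \eqref{eq:prop} and \eqref{eq:tail}. Therefore
\begin{equation}\label{eq:gcut}
R-o(1)\le\int_0^\tau(1-m_B)+\int_\tau^a m_N+\tfrac32 .
\end{equation}
Inequality \eqref{eq:sum} holds as before. Let $u$ be the restriction of
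$m_B$ to $(0,A]$. Then $x_j\le u_j$ on $(e,a_j+s_j]$. By \eqref{eq:tail},
the integral of $x_j$ above $a_j+s_j$ is at most $\frac12$. So replacing
each $x_j$ by $u_j$ in \eqref{eq:sum} costs at most $M/2$ in total. We
conclude as in Theorem~\ref{th:dconv}.
\end{proof}

\begin{corollary}\label{cor:gdof}
Fix positive exponents $(\alpha_j,\beta_j)$ that, taken as $(a_j,b_j)$, have
at most two strong helpers and $\gamma>0$. Fix $k_0$. Then, uniformly over
all $L\ge1$ and all gains with $|a_j-L\alpha_j|\le k_0$ and
$|b_j-L\beta_j|\le k_0$,
\[
C_s=L\,R^\star(\alpha,\beta)+O(1).
\]
In particular, the secure GDoF is $R^\star(\alpha,\beta)$ for every choice
of the fine gains.
\end{corollary}

\begin{proof}
We may take $L$ large. Let each helper with $\beta_j\le\beta_0$ lower its
power by $O(1)$ levels, so that it is not strong. This does not increase
$C_s$, and it changes every $J_u$ by $O(1)$. The new channel and the nominal
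channel $(L\alpha,L\beta)$ both have bounded $A/\gamma$. By the proof of
Theorem~\ref{th:gach}, both suprema may be restricted to indicators of
$O(1)$ intervals. For these, moving all parameters by $O(1)$ changes $\rho$
by $O(1)$. Since $R^\star$ is homogeneous of degree one,
Theorems~\ref{th:gach} and~\ref{th:gconv} give the claim.
\end{proof}

\section{Fluctuations of the Capacity}

We use the following observation to evaluate \eqref{eq:rho}.
\begin{itemize}
\item[(O)] Let $J(\tau)=J_0+\sum_E|E\cap(\tau,a]|$, with $J_0\ge0$ and
intervals $E\subset(e,a]$. Suppose that all but at most one of them end at
$a$, and that $J(e)\ge\delta$. Then $\tau+J(\tau)\ge a$ on $[e,a]$.
\end{itemize}
Indeed, either some $E$ contains $(\tau,a]$, or at most one $E$ meets
$(e,\tau]$. In the second case $J(e)-J(\tau)\le\tau-e$.

\subsection{One and Two Helpers}

In the setting of \cite{FW16} we have $M=1$ and $b_0=b_1$. Let
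$\Delta=|a-a_1|>0$. Then $R^\star=a-x$, where
\[
x=\begin{cases}
\max\{\min\{\Delta,\delta\},\delta/2\}&\text{if }a_1<a,\\
(\delta-\Delta)^+/2&\text{if }a_1>a.
\end{cases}
\]
For the lower bound, apply (O) to the indicator of
$(\min\{a,a_1\}-x,a_1]$. For the upper bound, use
$J_u(e)\le2\int_0^a u+(a_1-a)^+$. When $a_1<a$, also use
$J_u(a-\min\{\Delta,\delta\})\le\int_0^a u$. The value $a-x$ is the upper
bound of \cite[Thm.~2]{FW17}. So the one-helper fluctuation comes from the
scheme, and no finer deterministic model is needed to remove it. With two
helpers the situation changes.

\begin{theorem}\label{th:two}
Let $M=2$, $a_0=a_1=a_2=a$, $0<b_0<b_1$ and $b_1+2b_0\le b_2\le a$. Let $k$
be an integer nearest to $(b_1-b_0)/(b_2-b_1)$. Then
$\gamma=|b_1-b_0-k(b_2-b_1)|$ and
\[
R^\star=a-b_0+\min\Big\{\frac{b_0}{k+2},\ (b_0-\gamma)^+\Big\}.
\]
Consequently, for any choice of fine gains, the secure GDoF with two helpers
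is not a piecewise linear function of the exponents with finitely many
pieces.
\end{theorem}

\begin{proof}
Here $s_j=b_j-b_0$, $\delta=b_0$, $\sigma\ge2\delta$ and $T=(a-s_1,a]$. The
interval $(a-s_2,a]$ is partitioned into chains $t_0,\dots,t_m$ with
$t_0\in(a-\sigma,a]$ and $t_m\in(a-s_2,a-s_1]$.

Such a chain contributes $\sum_{i<m}\min\{u(t_i),u(t_{i+1})\}$ to $J_u(e)$.
It contributes a further $u(t_0)$ if $t_0>e$, and a further $u(t_m)$ if
$t_m+s_1>e$. If at most one end counts, the total is at most
$\sum_iu(t_i)$. If both ends count, it is at most
$\sum_iu(t_i)+\min_iu(t_i)$. To see this, bound each minimum by its argument
nearer to the minimizing index.

If both ends count, then $|s_1-m\sigma|<\delta$, which forces $m=k$. The
corresponding points $t_0$ fill an interval of length $(\delta-\gamma)^+$.
The only other contribution to $J_u(e)$ is the integral of $u$ over
$(e-s_2,a-s_2]$. Put $v=\int_0^a u$. We obtain $J_u(e)\le v+x$ for some
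$x\le\min\{(\delta-\gamma)^+,v/(k+1)\}$. Hence
\[
\rho(u)\le\min\{a-(k+1)x,\ a-\delta+x\},
\]
which gives the upper bound.

For the lower bound, let $x=\min\{\delta/(k+2),(\delta-\gamma)^+\}$. Among
the chains in which both ends count, take the highest ones, with starting
points of total length $x$. Add the top part of $(e-s_2,a-s_2]$ of length
$\delta-(k+2)x$. The indicator $u$ of this set has $J_u(e)=\delta$ and
$\int_0^a u=\delta-x$. Its images in $(e,a]$ end at $a$, except for
$(a-\gamma-x,a-\gamma]$. By (O), $\rho(u)=a-\delta+x$.

Finally, for each $k\ge1$ the condition $0<\gamma<b_0/2$ holds on a nonempty
open subset of this family. There, Corollary~\ref{cor:gdof} gives the GDoF
$\alpha_0-\frac{k+1}{k+2}\beta_0$. These linear functions are all distinct.
\end{proof}

Thus, as both helpers grow stronger at Eve with $b_2-b_1$ fixed, the
capacity alternately rises and falls.

\subsection{Three Helpers}

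\begin{theorem}\label{th:three}
Let $M=3$, $0<s_1<s_2<s_3\le a-b_0$ and $\Lambda=s_3-s_1$, so that
$\delta=b_0$. Assume $0<\delta\le\Lambda$ and
\[
e+\Lambda-s_2\le a_j\le e,\qquad j=1,2,3 .
\]
Let $r$ be the least positive integer with
$\varepsilon:=\dist(r(s_2-s_1),\Lambda\mathbb Z)<\delta$. Then
\[
C_s\le a-\frac r{r+1}\,\delta+O(1),
\]
with an absolute constant. If $0<\varepsilon\le r\delta/(r+1)$, then
$C_s\ge a-r\delta/(r+1)-O(1)$, with a constant that depends only on $r$ and
$\delta/\varepsilon$.
\end{theorem}

By its minimality, $r$ is the denominator of a continued-fraction convergent
of $(s_2-s_1)/(s_3-s_1)$.

\begin{proof}
\emph{Achievability.} Put $w=\delta/(r+1)$. The intervals $(a-w,a]$ and
$(a-\varepsilon-w,a-\varepsilon]$ lie in $(e,a]$. Name them $E_0$ and $E_r$,
in the order for which $E_r\equiv E_0+r(s_2-s_1)$ modulo $\Lambda$. For
$0<q<r$, the interval $E_0+q(s_2-s_1)$ misses $(e,a]+\Lambda\mathbb Z$, by
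minimality of $r$. So a translate $E_q$ of it by a multiple of $\Lambda$
lies in $(a,e+\Lambda]$. Minimality also shows that $E_1,\dots,E_r$ are
disjoint.

Take the layers $I_q=E_q-s_2$ for $1\le q\le r$. They lie in
$(0,\min_ja_j]$. The slot $(I_q,2)$ has image $E_q$. The step from $E_{q-1}$
to $E_q$ is $s_2-s_1$ or $s_2-s_3$, so one of $(I_q,1)$ and $(I_q,3)$ has
image $E_{q-1}$. The other has its image outside $(e,e+\Lambda]$, and
Alice's slots lie below $e$.

Link the slots that meet at $E_1,\dots,E_{r-1}$. This gives a path whose low
images are $E_0$ and $E_r$. Slice it into $\lceil w/\varepsilon\rceil$
parallel paths of width at most $\varepsilon$. The result is a layering with
$J(e)=(r+1)w=\delta$ and $|U|=rw$. Now apply (O) and Lemma~\ref{lem:layer}.

\emph{Converse.} Keep the notation of Theorem~\ref{th:gconv}, and put
$v=I_B(0)$. We claim that
\begin{equation}\label{eq:rep}
\int_e^a m_N\le\frac{r+1}r\,v+O(1).
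\end{equation}
For every $X$ we have $I_X(t)=H(\lfloor2^{-t}X\rfloor)/n+O(1)$, with
coordinatewise rounding. This holds because the fractional part conveys
$O(n)$ bits, and the integer part has entropy $O(n)$ given the noisy
observation. So changing each coordinate of $X$ by $O(2^t)$ changes $I_X(t)$
by $O(1)$.

Rounding the $S_j$ to integers changes $B$ by $O(1)$ and $N$ by $O(2^e)$ in
each coordinate. To prove \eqref{eq:rep}, we may therefore assume that the
$S_j$ are integer valued and replace $v$ by $H(B)/n$.

For $0\le p\le P$ and $0\le q\le r$, take independent copies $S_j^{p,q}$ of
the helpers' signals. Define
\[
\mu_{p,q}=\Big(\frac{\lambda_3}{\lambda_1}\Big)^p
\Big(\frac{\lambda_2}{\lambda_1}\Big)^q,\qquad
\Sigma=\lambda_1\sum_{p,q}\mu_{p,q}\sum_{j=1}^3S_j^{p,q}.
\]
The sum $\Sigma$ is a function of $(P+1)(r+1)$ copies of $B$. Hence
\[
\int_{\mathbb R}m_\Sigma\le H(\Sigma)/n\le(P+1)(r+1)H(B)/n .
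\]
On the other hand, for $p<P$ and $q<r$, three terms of $\Sigma$ add up to
\[
\mu_{p,q}\big(\lambda_1S_1^{p,q}+\lambda_2S_2^{p,q+1}
+\lambda_3S_3^{p+1,q}\big).
\]
This is a copy of $\mu_{p,q}N$, and it is independent of the other terms. By
\eqref{eq:prop},
\[
m_\Sigma(y)\ge m_N\big(y-p\Lambda-q(s_2-s_1)\big).
\]
The $Pr$ intervals $(e,a]+p\Lambda+q(s_2-s_1)$ are disjoint, because
$\delta\le\Lambda$ and $r$ is minimal. So
$\int_{\mathbb R}m_\Sigma\ge Pr\int_e^a m_N$. Letting $P\to\infty$ proves
\eqref{eq:rep}.

Since $a_j\le e$ for the helpers, \eqref{eq:prop} and \eqref{eq:tail} give
$I_B(e)\le\frac32$. Now \eqref{eq:gcut} with $\tau=a$ gives
$R\le a-v+O(1)$. With $\tau=e$ and \eqref{eq:rep}, it gives
$R\le e+v/r+O(1)$. Averaging these with weights $1/(r+1)$ and $r/(r+1)$
completes the proof.
\end{proof}

For example, take $(a_j)=L\,(51,48,48,48)$ and $(b_j)=L\,(3,41,45,48)$. Then
$r=2$ and $\varepsilon=L$, so $C_s=49L+O(1)$. The profile $u=3/80$ on
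$(0,48L]$ makes the last term of \eqref{eq:J} equal to $3L=\delta$. Hence
$R^\star\ge49.2L$. The bound on the number of strong helpers in
Theorem~\ref{th:gach} therefore cannot be dropped.

\section{Conclusions}

With at most two strong helpers and separated shifts, signal-scale alignment
attains the secrecy capacity exactly in the LDM, and within a constant for
every Gaussian gain. Some separation is necessary for a statement about
every gain. If all gains are equal, then $C_s=0$ while
$R^\star=Ma/(M+1)$. Our bound on the gap grows with $A/\gamma$, and we have
not optimized it.

The fluctuation observed in \cite{FW16} can be removed for one helper. For
two or three helpers, fluctuations are part of the capacity and come from
approximate integer relations between the link exponents. We have not
determined the capacity with three or more strong helpers in general.
Lemma~\ref{lem:layer} and Theorem~\ref{th:gconv} still give bounds there,
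and Theorem~\ref{th:three} shows that further converse inequalities are
needed.

\end{document}
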